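\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{Connecting families for multiobjective integer linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Pareto-optimal solutions of a multiobjective integer
program are connected by a finite set of moves, along paths that contain
no dominated solution. The moves form a Graver basis that depends neither
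on the right-hand side nor on the last objective, which may be any
separable convex function of the variables and of the other objectives.
The paths are monotone towards their target and have explicitly bounded
length, and this basis is the unique minimal set that provides such paths
for all these problems. This corrects and strengthens the test family
theorem of Blanco and Puerto. For fixed linear objectives, after a
perturbation that preserves all Pareto sets, the sets of moves that
provide monotone paths of this kind are exactly the binomial generating
sets of one toric ideal. We determine the worst-case order of the norm of
the moves. We also list all Pareto-optimal solutions with a number of
operations per solution that is independent of the right-hand side, which
gives polynomial delay for classes of problems in variable dimension.
\end{abstract}

\maketitle

\section{Introduction}

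Since the work of Edgeworth and Pareto, a decision with several conflicting
criteria has been called optimal when no criterion can be improved without
worsening another. There are usually many such decisions, and a natural way
to find them all is to move from one to the next. In multiobjective linear
programming this succeeds because the efficient bases are connected by
pivots \cite{isermann}. Topological versions of this fact are known for
quasiconvex problems \cite{warburton}.

For multiobjective integer linear programs (MOILP) the known results are
mostly negative. Under the usual notions of adjacency, the Pareto set can be
disconnected for shortest paths and spanning trees \cite{ek}, and for
knapsack, assignment and flow problems \cite{gkr}. Positive results concern
the supported solutions, that is, the optima of weighted sums
\cite{ehrgott,bfr}, or special structures, such as biobjective matroid
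problems with one binary objective \cite{gks}.

Algebraic methods offer other notions of adjacency. For a single objective,
Graver bases \cite{graver}, Scarf's neighbors \cite{scarf} and Gr\"obner
bases \cite{ct,thomas} are finite sets of moves that improve every
non-optimal solution, whatever the right-hand side. Blanco and Puerto
\cite{bp} carried this approach over to MOILP. Their main theorem identifies
the reduced partial Gr\"obner basis with a unique minimal \emph{test family}.
This family improves every dominated solution, and it is asserted to lead
from any feasible solution to every Pareto-optimal one. The latter assertion
fails for the family as defined there (see Example \ref{ex:empty}).

Two later lines of work compute the whole Pareto front. Hartillo-Hermoso,
Jim\'enez-Tafur and Ucha-Enr\'iquez use Gr\"obner test sets to select
$\varepsilon$-constraint subproblems and to solve them by reduction, for two
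objectives in \cite{hju20} and for more in \cite{hju24}. Together with
\cite{bp}, this is the work closest to ours. The intermediate points of a
reduction need not be Pareto-optimal. De Loera, Hemmecke and K\"oppe
\cite{dhk} use rational generating functions to enumerate the Pareto set with
polynomial delay and polynomial space when the numbers of variables and of
objectives are fixed. The case of a fixed number of variables and any number
of objectives is treated in \cite{bpgen}.

Our main result, Theorem \ref{th:main}, is that dominated solutions can be
avoided altogether. For any number $k$ of objectives, one finite test family
joins any two Pareto-optimal solutions, supported or not, by a path of
Pareto-optimal solutions. Along the path, the excess of each objective over
its target value never increases, and the length of the path is explicitly
bounded. The family depends only on the constraint matrix and on $k-1$ of the
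objectives. The remaining objective may be any separable convex function of
the variables and of the other objectives, and the family is the unique
minimal one that serves all of them. To our knowledge, no connectedness
theorem of this generality was known for integer programs.

We complement this in three ways. First, for a fixed cost matrix satisfying a
regularity condition that can always be arranged, the families that provide
monotone paths of this kind are the binomial generating sets of a toric ideal.
The ordinary Buchberger algorithm therefore computes one. Second, if the $m$
constraints have coefficients bounded by $\Delta$ and the first $k-1$
objectives have coefficients bounded by $\Gamma$, the worst-case norm of the
moves has order exactly $\Delta^m\Gamma^{k-1}$ for fixed $m$ and $k$. We also
show that no finite family can in general be independent of two objectives.
Third, we obtain an enumeration algorithm that does not store its output and
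whose delay, in arithmetic operations, is independent of the right-hand side.
It has polynomial delay on classes where, unlike in \cite{dhk,bpgen}, the
number of variables is not fixed.

Several of our tools are borrowed. The Graver basis that we use, and the
exchange inequality of Lemma \ref{lem:split}, come from single-objective
convex integer minimization \cite{msw,how}. Lemma \ref{lem:rho}(d) is an
analogue of a sensitivity theorem for polymatroids \cite{hkp}. The upper
bounds on norms follow the Steinitz argument of \cite{ehk}, and the
enumeration is a reverse search \cite{af} with alternating output \cite{uno}.

Three sections follow. Section \ref{sec:problem} sets up the problem, defines
connecting families and proves the main theorem. Section \ref{sec:toric}
gives their description by toric ideals. Section \ref{sec:complexity}
contains the bounds on the moves and the enumeration algorithm.

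\section{The problem and its moves}\label{sec:problem}

Let $A\in\Z^{m\times n}$ and $\Lambda=\{g\in\Z^n:Ag=0\}$. We assume that
$\Lambda\cap\N^n=\{0\}$, where $\N=\{0,1,\dots\}$, so that every \emph{fiber}
\[
F(b)=\{x\in\N^n:Ax=b\},\qquad b\in\Z^m,
\]
is finite. For $C\in\Z^{k\times n}$ with rows $c_1,\dots,c_k$, we write
$MIP_{A,C}$, as in \cite{bp}, for the family of problems
$\min\{Cx:x\in F(b)\}$ obtained as $b$ varies.

We allow a more general last objective. Let $D$ be the matrix with rows
$c_1,\dots,c_{k-1}$, and put $\hat x=(x,Dx)\in\Z^{n+k-1}$. A function
$f:\Z^n\to\R$ is \emph{admissible} if $f(x)=\sum_j\varphi_j(\hat x_j)$ for
some convex functions $\varphi_j:\R\to\R$. For such an $f$, let $MIP_{A,D,f}$
be the family of problems
\[
\min\ o(x):=(c_1x,\dots,c_{k-1}x,f(x))\qquad\text{s.t.}\quad x\in F(b).
\]
Linear functions are admissible, and $f(x)=c_kx$ gives $MIP_{A,C}$.

Inequalities between vectors are componentwise, $u\vee u'$ is the
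componentwise maximum, $u^+=u\vee0$ and $u^-=(-u)^+$. A point $z$
\emph{dominates} a point $x$ of the same fiber if $o(z)\le o(x)$ and
$o(z)\ne o(x)$. The points of $F(b)$ that are not dominated are
\emph{Pareto-optimal}, and they form the set $E(b)$. Distinct solutions with
equal objective values are all retained. For $u\in\R^k$ put
\[
F(b,u)=\{x\in F(b):o(x)\le u\},\qquad E(b,u)=E(b)\cap F(b,u).
\]
Since fibers are finite, $E(b,u)$ is nonempty whenever $F(b,u)$ is.

A \emph{family of moves} is a finite set $\M\subseteq\Lambda\setminus\{0\}$
with $\M=-\M$. An \emph{$\M$-path} is a sequence of points whose consecutive
differences lie in $\M$. A set is \emph{$\M$-connected} if any two of its
points are joined by an $\M$-path inside the set.

\begin{defi}[Test family]
A family of moves $\M$ is a test family if, for every $b$ and every dominated
$x\in F(b)$, there is $g\in\M$ such that $x+g$ lies in $F(b)$ and dominates
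$x$.
\end{defi}

This is the improvement property in \cite[Definition 2.1]{bp}. There the moves
are also labelled by leading terms and arranged in chains, which we shall not
need. The next definition describes how the other Pareto-optimal solutions are
to be reached.

\begin{defi}[Connecting family]
A family of moves $\M$ is a connecting family if, for every $b$, every
$x\in F(b)$ and every $y\in E(b)$, there is an $\M$-path
$x=x^0,x^1,\dots,x^t=y$ in $F(b)$ such that, for $0\le l<t$:
\begin{enumerate}
\item[(P1)] $o(x^{l+1})\le o(x^l)\vee o(y)$;
\item[(P2)] if $x^l$ is Pareto-optimal, then so is $x^{l+1}$.
\end{enumerate}
\end{defi}

Condition (P1) says that the excess $(o(x^l)-o(y))^+$ is nonincreasing. In
particular, the path stays in $F(b,o(x)\vee o(y))$.

\begin{ej}\label{ex:empty}
The family of \cite[Theorem 3.2]{bp} consists of the differences
$\alpha-\beta$, where $\alpha$ is componentwise minimal among the dominated
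points of all fibers and $\beta$ is Pareto-optimal in the fiber of $\alpha$.
According to \cite[Corollary 2.1]{bp}, it yields a path from each feasible
point to each Pareto-optimal point of its fiber. Take $A=(1\ \ 1)$ and let $C$
be the identity matrix. No point is dominated, so this family is empty, whereas
$E(b)$ has $b+1$ elements for $b\ge0$. Connecting the Pareto set thus requires
moves that dominated points do not reveal. Our proofs use no result from
\cite{bp}.
\end{ej}

Write $a\sqsubseteq a'$ if each $a_j$ lies between $0$ and $a'_j$, endpoints
included, and define
\[
\G=\G(A,D)=\bigl\{g\in\Lambda\setminus\{0\}:\ \text{no }
h\in\Lambda\setminus\{0,g\}\text{ satisfies }\hat h\sqsubseteq\hat g\bigr\}.
\]
The vectors $\hat g$ with $g\in\G$ form the Graver basis of
\[
\hat A=\begin{pmatrix}A&0\\D&-I\end{pmatrix}.
\]
The set $\G$ is finite, by the Gordan--Dickson lemma applied in each orthant.
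By induction on the norm, every $g\in\Lambda$ is a sum of elements $h\in\G$
with $\hat h\sqsubseteq\hat g$. When $D$ has no rows we obtain the Graver basis
$\G(A)$ of $A$.

We shall use the following property of a convex function $\varphi:\R\to\R$:
\begin{equation}\label{eq:convex}
\varphi(s)+\varphi(t)\le\varphi(a)+\varphi(a')
\quad\text{if $s,t$ lie between $a$ and $a'$ and $s+t=a+a'$.}
\end{equation}

\begin{lemma}\label{lem:split}
Let $x,y\in F(b)$ be distinct, with $y-x\notin\G$. Then there are
$p,q\in F(b)\setminus\{x,y\}$ such that $p+q=x+y$ and, for every $j$, both
$\hat p_j$ and $\hat q_j$ lie between $\hat x_j$ and $\hat y_j$. They satisfy
$\psi(p)+\psi(q)\le\psi(x)+\psi(y)$ for every admissible $\psi$.
\end{lemma}

\begin{proof}
Choose $h\in\Lambda\setminus\{0,y-x\}$ with $\hat h\sqsubseteq\hat y-\hat x$,
and put $p=x+h$ and $q=y-h$. The coordinates of $\hat p$ and $\hat q$ lie
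between those of $\hat x$ and $\hat y$, so $p,q\ge0$. The inequality follows by
applying \eqref{eq:convex} to each term of $\psi$.
\end{proof}

\begin{lemma}\label{lem:test}
For every admissible $f$, the set $\G$ is a test family for $MIP_{A,D,f}$.
\end{lemma}

\begin{proof}
Let $x$ be dominated, and choose $y$ dominating $x$ with $\|y-x\|_1$ minimum.
Suppose that $y-x\notin\G$, and take $p,q$ from Lemma \ref{lem:split}. They are
closer to $x$ than $y$ is, so neither dominates $x$. Since $Dp,Dq\le Dx$, we
get $f(p),f(q)\ge f(x)$. But $f(p)+f(q)\le f(x)+f(y)\le2f(x)$, so $f$ takes the
same value at all four points. As $p$ and $q$ do not dominate $x$, it follows
that $Dp=Dq=Dx$. Hence $Dy=Dx$ and $o(y)=o(x)$, a contradiction.
\end{proof}

To construct paths, we map the whole grid $\Z^{n+k-1}$ onto the Pareto set in
such a way that a unit step becomes at most one move. Fix an admissible $f$ and
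a nonempty fiber $F(b)$. For $\omega=(w,v)\in\Z^n\times\Z^{k-1}$ let
\[
\Theta_\omega(z)=\Bigl(\sum_{i<k}(c_iz-v_i)^+,\ \ f(z),\ \ \sum_{i<k}c_iz,\ \
\|z-w\|_1,\ \ z_1,\dots,z_n\Bigr).
\]
Each component of $\Theta_\omega$ is admissible. We denote the strict
lexicographic order by $\prec$, and recall that lexicographic inequalities can
be added. Since $\Theta_\omega$ is injective, it has a unique lexicographic
minimizer on $F(b)$, which we call $\rho(\omega)$.

\begin{lemma}\label{lem:rho}
Let $\omega=(w,v)$ and $\omega'$ belong to $\Z^{n+k-1}$.
\begin{enumerate}
\item[(a)] If $z$ dominates $x$, then $\Theta_\omega(z)\prec\Theta_\omega(x)$.
Hence $\rho(\omega)\in E(b)$.
\item[(b)] If $x\in F(b)$ and $Dx\le v$, then $o(\rho(\omega))\le(v,f(x))$.
\item[(c)] If $x\in E(b)$, then $\rho(\hat x)=x$.
\item[(d)] If $\|\omega'-\omega\|_1=1$, then
$\rho(\omega')-\rho(\omega)\in\G\cup\{0\}$.
\end{enumerate}
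\end{lemma}

\begin{proof}
(a) In passing from $x$ to $z$, none of the first three components increases,
and the second or the third decreases.

(b) The first component is nonnegative and vanishes at $x$. It therefore
vanishes at $\rho(\omega)$, and then the second component gives
$f(\rho(\omega))\le f(x)$.

(c) By (b), $o(\rho(\hat x))\le o(x)$, with equality because $x\in E(b)$. So the
first three components of $\Theta_{\hat x}$ agree at $x$ and at $\rho(\hat x)$.
The fourth is nonnegative and vanishes only at $x$.

(d) By symmetry, let $\omega'=\omega+e_j$. The parameter $\omega_j$ occurs in a
single term of a single component of $\Theta_\omega(z)$. This term is
$\varphi(\hat z_j-\omega_j)$, where $\varphi(t)=|t|$ or $\varphi(t)=t^+$. Thus,
for a fixed coordinate vector $e$,
\[
\Theta_{\omega'}(z)=\Theta_\omega(z)+\delta(\hat z_j)\,e,\qquad
\delta(t)=\varphi(t-1-\omega_j)-\varphi(t-\omega_j),
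\]
and $\delta$ is nonincreasing by convexity. Let $x=\rho(\omega)$ and
$y=\rho(\omega')$, and assume $x\ne y$. Adding
$\Theta_\omega(x)\prec\Theta_\omega(y)$ and
$\Theta_{\omega'}(y)\prec\Theta_{\omega'}(x)$ gives
$\delta(\hat y_j)<\delta(\hat x_j)$. Hence $\hat x_j<\hat y_j$.

Suppose that $y-x\notin\G$. Take $p,q$ from Lemma \ref{lem:split}, named so that
$\hat p_j\le\hat q_j$. Then $\hat p_j\le(\hat x_j+\hat y_j)/2\le\hat q_j$. By
integrality, $\hat p_j$ and $\hat q_j-1$ both lie in $[\hat x_j,\hat y_j-1]$, and
their sum is the sum of the endpoints. By \eqref{eq:convex},
\[
\varphi(\hat p_j-\omega_j)+\varphi(\hat q_j-1-\omega_j)\le
\varphi(\hat x_j-\omega_j)+\varphi(\hat y_j-1-\omega_j).
\]
Every other term is the same in $\Theta_\omega$ and $\Theta_{\omega'}$, and
\eqref{eq:convex} applies to it directly. Therefore, componentwise,
\[
\Theta_\omega(p)+\Theta_{\omega'}(q)\le\Theta_\omega(x)+\Theta_{\omega'}(y).
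\]
However, $p\ne x$ and $q\ne y$ give $\Theta_\omega(x)\prec\Theta_\omega(p)$ and
$\Theta_{\omega'}(y)\prec\Theta_{\omega'}(q)$. The sum of these two inequalities
contradicts the last display.
\end{proof}

We are ready for the main result.

\begin{theo}\label{th:main}
Let $\G=\G(A,D)$.
\begin{enumerate}
\item[(a)] For every admissible $f$, the set $\G$ is both a test family and a
connecting family for $MIP_{A,D,f}$. In particular, this holds for $MIP_{A,C}$
whatever the last row of $C$.
\item[(b)] Any $x,y\in E(b)$ are joined by a $\G$-path that satisfies
{\rm(P1)}, consists of Pareto-optimal solutions, and has at most
$\|x-y\|_1+\|Dx-Dy\|_1$ steps.
\item[(c)] Every family of moves that is connecting for all admissible $f$
contains $\G$. Thus $\G$ is the unique minimal such family.
\end{enumerate}
\end{theo}

\begin{proof}
We begin with (b). We move $\omega=(w,v)$ from $\hat x$ to $\hat y$ by unit
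steps and follow the point $z=\rho(\omega)$, keeping the invariant $Dz\le v$.
Initially $z=x$ by Lemma \ref{lem:rho}(c), so the invariant holds. While
$\omega\ne\hat y$, use the first of the following rules that applies.
\begin{enumerate}
\item If $v_i>\max\{c_iz,c_iy\}$ for some $i$, decrease one such $v_i$ by $1$.
\item If $v_i<c_iy$ for some $i$, increase one such $v_i$ by $1$.
\item Move one coordinate in which $\omega$ differs from $\hat y$ by one unit
towards $\hat y$.
\end{enumerate}
Let $\omega'=(w',v')$ be the result, and let $z'=\rho(\omega')$. We claim that
\begin{equation}\label{eq:step}
Dz'\le v'\qquad\text{and}\qquad o(z')\le o(z)\vee o(y).
\end{equation}
Under rule (1), we have $\Theta_{\omega'}\ge\Theta_\omega$ everywhere, with
equality at $z$. So $z'=z$, and \eqref{eq:step} holds. If rule (1) does not
apply, then $v\le Dz\vee Dy$, and hence $v'\le Dz\vee Dy$. Under rule (2) we have
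$Dz\le v'$. Under rule (3) we have $Dy\le v$, and hence $Dy\le v'$. Lemma
\ref{lem:rho}(b), applied to $z$ or to $y$ respectively, gives $Dz'\le v'$ and
$f(z')\le\max\{f(z),f(y)\}$. This proves \eqref{eq:step}.

Each rule decreases $\|\omega-\hat y\|_1$ by one. After $\|\hat x-\hat y\|_1$
steps we have $\omega=\hat y$ and $z=y$. By Lemma \ref{lem:rho}(a) and (d), the
points visited are Pareto-optimal, and consecutive ones are equal or differ by an
element of $\G$. Omitting the steps in which $z$ does not change gives the
required path.

For (a), Lemma \ref{lem:test} shows that $\G$ is a test family. Starting at any
$x\in F(b)$, we can therefore move to dominating points until we reach $E(b)$.
These steps satisfy (P1) and (P2), and (b) completes the path.

For (c), let $g\in\G$, $x=g^-$, $y=g^+$ and $b=Ax=Ay$. Let $J_j$ be the closed
interval with endpoints $\hat x_j$ and $\hat y_j$. The function
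\[
f(z)=\sum_j\operatorname{dist}(\hat z_j,J_j)
\]
is admissible and vanishes at $x$ and $y$. If $z\in F(b)$ and $f(z)\le0$, then
$\hat z-\hat x\sqsubseteq\hat g$, so $z\in\{x,y\}$. Hence
$F(b,o(x)\vee o(y))=\{x,y\}$. At least one of these two points is Pareto-optimal,
and a path to it from the other that satisfies (P1) cannot leave $\{x,y\}$. So
every connecting family for this $f$ contains $\pm g$.
\end{proof}

Since the paths in (b) stay below $o(x)\vee o(y)$, connectedness persists under
arbitrary upper bounds on the objectives.

\begin{corollary}
For every admissible $f$ and all $b$ and $u$, the sets $E(b)$ and $E(b,u)$ are
$\G$-connected.
\end{corollary}

\begin{remark}\label{rem:bounds}
Upper bounds on the variables require no new moves. Writing them as equations
with slack variables replaces each $g\in\Lambda$ by $(g,-g)$, and this does not
affect the relation $\sqsubseteq$.
\end{remark}

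\begin{ej}\label{ex:bp}
The data of \cite[Example 3.1]{bp} are
\[
A=\begin{pmatrix}2&2&-1&0&0\\0&2&0&1&0\\1&0&0&0&1\end{pmatrix},\qquad
C=\begin{pmatrix}10&1&0&0&0\\1&10&0&0&0\end{pmatrix}.
\]
We record points and moves by their first two coordinates, which determine the
others. The signs of $\hat g$ are determined by those of $g_1$, $g_2$, $g_1+g_2$
and $10g_1+g_2$. The corresponding four lines cut the plane into eight cones,
and $\G$ is the union of their Hilbert bases:
\[
\G=\{\pm(0,1)\}\cup\{\pm(1,-j):0\le j\le10\}.
\]
For $b=(17,11,10)$, the Pareto set is the path $(4,5),(5,4),\dots,(9,0)$. The same
twelve pairs of moves connect the Pareto set after any change of $b$ and any
admissible change of the second objective.
\end{ej}

\section{Connecting families and toric ideals}\label{sec:toric}

When all the objectives are linear and known in advance, far fewer moves may
suffice. In this section we fix $C$ and describe the connecting families for
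$MIP_{A,C}$ algebraically. It is enough to consider bounds $u\in\Z^k$.

The map $x\mapsto(x,u-Cx)$ identifies $F(b,u)$ with the $(b,u)$-fiber of
\[
\widetilde A=\begin{pmatrix}A&0\\C&I\end{pmatrix},
\]
whose integer kernel is $\{(g,-Cg):g\in\Lambda\}$. The toric ideal of
$\widetilde A$ is
\[
I_{A,C}=\langle B_g:g\in\Lambda\rangle\subseteq\Q[X_1,\dots,X_n,S_1,\dots,S_k],
\qquad B_g=X^{g^+}S^{(Cg)^-}-X^{g^-}S^{(Cg)^+}.
\]
We say that $\M$ \emph{generates} $I_{A,C}$ if the binomials $B_g$ with $g\in\M$
do. For the matrix $\widetilde A$, the fundamental theorem on Markov bases reads
as follows.

\begin{lemma}[{\cite{ds}, \cite[Theorem 5.3]{sturmfels}}]\label{lem:markov}
A family of moves $\M$ generates $I_{A,C}$ if and only if $F(b,u)$ is
$\M$-connected for all $b$ and $u$.
\end{lemma}

A point $x\in F(b)$ is \emph{weakly Pareto-optimal} if no $z\in F(b)$ has
$c_iz<c_ix$ for all $i$. Let $W(b,u)$ be the set of such points in $F(b,u)$. We
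call $(A,C)$ \emph{regular} if, in every fiber, all weakly Pareto-optimal points
are Pareto-optimal. The next lemma is a discrete counterpart of the connectedness
of weakly efficient sets in \cite{warburton}.

\begin{lemma}\label{lem:weak}
If $\M$ generates $I_{A,C}$, then $W(b,u)$ is $\M$-connected for all $b$ and $u$.
\end{lemma}

\begin{proof}
Fix $b$ and use induction on $\sum_iu_i$. When this sum is small enough, the set
is empty. If no $z\in F(b)$ satisfies $c_iz<u_i$ for all $i$, then
$W(b,u)=F(b,u)$, and Lemma \ref{lem:markov} applies. Otherwise we can choose such
a $z$ in $E(b)$. In this case no weakly Pareto-optimal $x$ has $Cx=u$, so
\[
W(b,u)=\bigcup_{i=1}^kW(b,u-e_i).
\]
Each set on the right is $\M$-connected by induction, and each contains $z$.
\end{proof}

\begin{theo}\label{th:toric}
Every connecting family for $MIP_{A,C}$ generates $I_{A,C}$. If $(A,C)$ is
regular, the converse holds, and all inclusion-minimal connecting families have
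the same cardinality, namely twice the minimal number of generators of $I_{A,C}$.
\end{theo}

\begin{proof}
Let $\M$ be connecting and let $F(b,u)$ be nonempty. Choose $y\in E(b,u)$. By
(P1), every point of $F(b,u)$ is joined to $y$ inside $F(b,u)$. By Lemma
\ref{lem:markov}, $\M$ generates $I_{A,C}$.

Conversely, let $(A,C)$ be regular and let $\M$ generate $I_{A,C}$. By Lemmas
\ref{lem:markov} and \ref{lem:weak}, all the sets $F(b,u)$ and $E(b,u)$ are
$\M$-connected. Given $x\in F(b)$ and $y\in E(b)$, we construct a path by
induction on $\|(Cx-Cy)^+\|_1$. Put $u=Cx\vee Cy$. Follow a path from $x$ to $y$
in $F(b,u)$ up to its first Pareto-optimal point, and continue to $y$ inside
$E(b,u)$. The resulting path satisfies (P2). Every step that starts at a point
$z$ with $Cz\vee Cy=u$ satisfies (P1). If the path has a point $z$ with
$Cz\vee Cy\ne u$, stop at the first one. Then
$\|(Cz-Cy)^+\|_1<\|(Cx-Cy)^+\|_1$, and the induction hypothesis supplies the rest
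of the path.

Thus the minimal connecting families correspond to the irredundant generating
sets of binomials $B_g$, with one binomial for each pair $\pm g$. The kernel of
$\widetilde A$ contains no nonzero nonnegative vector, so its row space contains
a positive integer vector. All the $B_g$ are homogeneous for the grading given by
this vector. By the graded Nakayama lemma, every irredundant homogeneous
generating set has the minimal number of elements.
\end{proof}

Regularity can always be arranged by adding to each objective a small multiple of
the sum of all of them, as in augmented Tchebycheff methods \cite{sc}. We need one
multiple that works in all fibers. Let $\G(A,C)$ be defined like $\G(A,D)$, using
all $k$ rows.

\begin{lemma}\label{lem:regular}
Let $R$ be a positive integer with $\|Cg\|_1\le R$ for all $g\in\G(A,C)$, and let
$C^\sharp$ have rows $c_i^\sharp=kR\,c_i+\sum_{j=1}^kc_j$. Then $(A,C^\sharp)$ is
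regular, and $C$ and $C^\sharp$ have the same Pareto-optimal solutions in every
fiber.
\end{lemma}

\begin{proof}
If $z$ dominates $x$ for $C$, then $c_i^\sharp z<c_i^\sharp x$ for all $i$. So a
point that is weakly Pareto-optimal for $C^\sharp$ is Pareto-optimal for $C$. It
remains to show that a point $x$ that is Pareto-optimal for $C$ is Pareto-optimal
for $C^\sharp$.

Let $z$ lie in the same fiber and put $a=C(z-x)$. If $a=0$, then
$C^\sharp z=C^\sharp x$. Otherwise write $z-x=\sum_lg^l$, with $g^l\in\G(A,C)$ and
$(g^l,Cg^l)\sqsubseteq(z-x,a)$. Each $x+g^l$ is feasible and does not dominate
$x$, so $Cg^l$ is zero or has a positive entry. In both cases
$\|(Cg^l)^-\|_1\le R\|(Cg^l)^+\|_1$. There is no cancellation in
$a=\sum_lCg^l$, so $\|a^-\|_1\le R\|a^+\|_1$. In particular $a^+\ne0$. For an
index $i$ with $a_i\ge\|a^+\|_1/k$ we obtain
\[
c_i^\sharp(z-x)=kR\,a_i+\|a^+\|_1-\|a^-\|_1\ge\|a^+\|_1>0.
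\]
Hence $z$ does not dominate $x$ for $C^\sharp$.
\end{proof}

Theorem \ref{th:size}(a) below, with $C$ in place of $D$, gives a valid $R$
without computing $\G(A,C)$. A reduced Gr\"obner basis of a toric ideal generates
it and consists of binomials whose two terms have disjoint supports
\cite[Chapter 4]{sturmfels}. We obtain the following for arbitrary $C$.

\begin{corollary}
Let $\M$ consist of the vectors $\pm g$ for which $B_g$ belongs to the reduced
Gr\"obner basis of $I_{A,C^\sharp}$, for any fixed term order. Then $\M$ is a
connecting family for $MIP_{A,C^\sharp}$. In particular, the Pareto set of every
problem in $MIP_{A,C}$ is $\M$-connected.
\end{corollary}

\begin{ej}[Example \ref{ex:bp}, continued]
Let $t=\max\{0,\lceil b_1/2\rceil\}$. At a feasible point with $x_1+x_2>t$, one
can decrease $x_1$ or $x_2$ by one, and this improves both objectives strictly.
The feasible points with $x_1+x_2=t$ minimize $c_1x+c_2x=11(x_1+x_2)$, so they are
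Pareto-optimal. Hence $(A,C)$ is regular. The points of $F(b,u)$ on the line
$x_1+x_2=t$ are consecutive, so the three pairs $\pm(1,0)$, $\pm(0,1)$,
$\pm(1,-1)$ connect every $F(b,u)$. By Theorem \ref{th:toric}, they form a
connecting family.
\end{ej}

\begin{remark}
Regularity cannot be omitted from Theorem \ref{th:toric}. For $A=(1\ \ 1\ \ 1)$,
$c_1=(0,1,1)$ and $c_2=(1,0,1)$, we have
$I_{A,C}=\langle X_3-X_1S_1,\,X_3-X_2S_2\rangle$, since this ideal is prime and
has the right dimension. The moves $\pm(e_3-e_1)$ and $\pm(e_3-e_2)$ do not
connect $E(1)=\{e_1,e_2\}$.

Also, for one fixed cost matrix a minimal connecting family need not be unique.
With the same $A$ and the single objective $(0,1,2)$, the ideal is minimally
generated by $X_2-X_1S_1$ together with either $X_3-X_2S_1$ or $X_3-X_1S_1^2$.
\end{remark}

\section{Complexity results}\label{sec:complexity}

We first determine how long the moves have to be, and then use them for
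enumeration. The Steinitz lemma, in the form proved in \cite{gs}, states that
vectors of norm at most $1$ and with sum zero in a $d$-dimensional normed space
can be ordered so that all partial sums have norm at most $d$. As in \cite{ehk},
it has the following consequence.

\begin{lemma}\label{lem:steinitz}
Let $\beta_1,\dots,\beta_d$ be positive integers. Suppose that $t$ integer vectors
in $\prod_i[-\beta_i,\beta_i]$ sum to zero, and that no proper nonempty subfamily
does. Then $t\le\prod_i(2d\beta_i+1)$.
\end{lemma}

\begin{proof}
Apply the Steinitz lemma to the norm whose unit ball is this box. The $t$ nonempty
partial sums are integer points of $\prod_i[-d\beta_i,d\beta_i]$. They are
distinct, because two equal ones would give a proper nonempty subfamily with sum
zero.
\end{proof}

\begin{theo}\label{th:size}
Let the entries of $A$ and $D$ be bounded in absolute value by the positive
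integers $\Delta$ and $\Gamma$, respectively.
\begin{enumerate}
\item[(a)] Put $d=m+k-1$, and let the positive integer $\kappa$ bound the
$\ell_1$-norms of the elements of $\G(A)$. Every $g\in\G(A,D)$ satisfies
\[
\|g\|_1\le(2d\Delta+1)^m(2d\Gamma+1)^{k-1}\qquad\text{and}\qquad
\|g\|_1\le\kappa\,\bigl(2(k-1)\kappa\Gamma+1\bigr)^{k-1}.
\]
\item[(b)] For all $m,k,\Delta,\Gamma\ge1$ there are $A$ and $C$ obeying these
bounds, with $n=m+k$, such that every test family and every connecting family for
$MIP_{A,C}$ contains a move $g$ with $\|g\|_\infty\ge\Delta^m\Gamma^{k-1}$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) For each $j$, take $|\hat g_j|$ copies of the $j$th column of $\hat A$,
multiplied by the sign of $\hat g_j$. These vectors sum to zero, and by the
definition of $\G$ no proper nonempty subfamily does. Lemma \ref{lem:steinitz}
gives the first bound.

The second bound is trivial for $k=1$. For $k\ge2$, write $g=h^1+\dots+h^t$ with
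$h^l\in\G(A)$ and $h^l\sqsubseteq g$. Consider the vectors $Dh^1,\dots,Dh^t$,
together with $|c_ig|$ copies of $-\operatorname{sign}(c_ig)e_i$ for each $i<k$.
They sum to zero, and their entries are bounded by $\kappa\Gamma$. Given a
subfamily with sum zero, let $h$ be the sum of the $h^l$ that it uses. Then
$\hat h\sqsubseteq\hat g$, so $h=0$ or $h=g$. There is no cancellation among the
$h^l$, nor among the signed unit vectors, so the subfamily is empty or is the
whole family. Lemma \ref{lem:steinitz} now bounds $t$, and $\|g\|_1\le\kappa t$.

(b) Put $\delta_i=\Delta$ for $1\le i<m$ and $\delta_i=\Gamma$ for
$m\le i\le n-2$. The rows of $A$ are the forms $\delta_iz_i-z_{i+1}$ with $i<m$
and the form $\Delta(z_1+\dots+z_{n-1})+z_n$, which makes all fibers finite. The
rows of $D$ are the forms $\delta_iz_i-z_{i+1}$ with $m\le i\le n-2$. The integer
vectors annihilated by both $A$ and $D$ are the integer multiples of
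\[
g=(1,\ \delta_1,\ \delta_1\delta_2,\ \dots,\ \delta_1\cdots\delta_{n-2},\ g_n),
\qquad -g_n=\Delta\sum_{j<n}g_j\ge\Delta^m\Gamma^{k-1}.
\]
Let $x=g^-$, $y=g^+$ and $b=Ax$. Then $x$ and $y$ are the only points $z\in F(b)$
with $Dz=0$. Choose an integer $M>\max\{z_1:z\in F(b)\}$ and set
$c_kz=-M\sum_{i<k}c_iz-z_1$. If $z\in F(b)$, $Dz\le0$ and $Dz\ne0$, then
$c_kz\ge M-z_1>0$. Since $Cx=0$ and $Cy=-e_k$, it follows that
$F(b,Cx)=\{x,y\}$, and that $y$ is Pareto-optimal and dominates $x$. Both kinds of
family must therefore contain $g$.
\end{proof}

So the worst-case norm has order $\Delta^m\Gamma^{k-1}$ for fixed $m$ and $k$. One
might hope that moves depending on $A$ alone would suffice if we asked only that
$E(b)$ be connected, with no monotonicity. The next theorem rules this out, already
for $k=2$. In this sense the independence of one objective in Theorem
\ref{th:main} cannot be extended to two.

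\begin{theo}\label{th:isolated}
For every $k\ge2$ there is a matrix $A\in\{-2,0,1\}^{3\times(k+4)}$ with the
following property. For each integer $\Gamma\ge6$ there are a right-hand side $b$
and a cost matrix $C$, whose first $k-1$ rows have entries of absolute value at
most $\Gamma$, such that $|E(b)|\ge2$ and some point of $E(b)$ has
$\ell_1$-distance at least $\frac14\Gamma^{(k-1)/2}$ from all the others.
\end{theo}

\begin{proof}
Let $r=\lfloor(k-1)/2\rfloor$. We use a vector $z$ of $k+1$ variables, namely
$\xi_0,\dots,\xi_r$, $\eta_0,\dots,\eta_r$ and, if $k$ is even, one more variable
$\zeta$. Let $\beta(z)=\sum_i\eta_i$, and let $\alpha(z)$ be the sum of the other
variables. Put $\lambda=\alpha-2\beta$ and $\mu=\beta-2\alpha$, so that
\begin{equation}\label{eq:sum}
\lambda(z)+\mu(z)=-\|z\|_1\qquad\text{for }z\ge0.
\end{equation}
Let $s$ be the largest integer with $s(s+1)\le\Gamma$. Then $s\ge2$ and
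$\Gamma<(s+1)(s+2)\le4s^2$. The rows of $D$ are $\Gamma\xi_{i-1}-\xi_i$ and
$\Gamma\eta_{i-1}-\eta_i$ for $1\le i\le r$ and, if $k$ is even, also
$(s+1)\xi_0+s\eta_0-s(s+1)\zeta$. With $\gamma=(1,\Gamma,\dots,\Gamma^r)$, set
\[
\begin{array}{lll}
g=(\gamma,0),&h=(0,\gamma)&\text{if $k$ is odd},\\[2pt]
g=(s\gamma,0,1),&h=(0,(s+1)\gamma,1)&\text{if $k$ is even}.
\end{array}
\]
Since $s$ and $s+1$ are coprime, in both cases
$\{z\in\N^{k+1}:Dz=0\}=\N g+\N h$. Writing $L=\|g\|_1$, we have
\[
L\ge\max\{3,\tfrac12\Gamma^{(k-1)/2}\},\qquad L\le\|h\|_1\le\tfrac32L,\qquad
\lambda(g)\ge1,\qquad\mu(h)\ge1.
\]
By \eqref{eq:sum}, also $\mu(g)<0$ and $\lambda(h)<0$. The feasible set is
\[
P=\{z\in\N^{k+1}:\ \lambda(z)\le\lambda(g)-1,\ \ \mu(z)\le\mu(h)-1,\ \
\alpha(z)+\beta(z)\le2L-1\}.
\]
Adding three slack variables of cost zero turns $P$ into a fiber of a matrix $A$
that depends only on $k$, and does not decrease distances. The last objective is
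\[
c_kz=-2L\sum_{i<k}c_iz-\alpha(z)-\beta(z).
\]

We have $0\in P$. The first inequality of $P$ excludes $g$, the second excludes
$h$, and the third excludes $ig+jh$ whenever $i,j\in\N$ and $i+j\ge2$. So every
nonzero $z\in P$ has $Dz\ne0$. If in addition $Dz\le0$, then
$c_kz\ge2L-\|z\|_1>0$. Hence $0$ is Pareto-optimal.

The point $z^0$ with $\xi_0=\eta_0=1$ and all other variables zero lies in $P$. It
does not satisfy $Cz^0\ge0$, because $Dz^0\ge0$ implies $c_kz^0<0$. A
Pareto-optimal point $z$ with $Cz\le Cz^0$ is therefore different from $0$, and so
$|E(b)|\ge2$.

Finally, let $z\in P$ with $0<\|z\|_1<L/2$. By \eqref{eq:sum}, $\lambda(z)\le-1$
or $\mu(z)\le-1$. In the first case $z+g\in P$, since
$\lambda(z+g)\le\lambda(g)-1$, $\mu(z+g)<\mu(z)$ and $\|z+g\|_1<2L$. In the second
case $z+h\in P$ in the same way. Adding $g$ or $h$ leaves $Dz$ unchanged and
decreases $c_kz$, so $z$ is dominated. Every Pareto-optimal point other than $0$
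thus has norm at least $L/2$.
\end{proof}

We do not know the exact order of the norms needed for mere connectedness of $E(b)$
when $A$ is fixed. Theorems \ref{th:size} and \ref{th:isolated} place the
worst-case exponent of $\Gamma$ between $(k-1)/2$ and $k-1$.

We turn to enumeration, again for any admissible $f$. By Theorem \ref{th:main}, a
graph search finds all of $E(b)$, but it has to store the solutions already seen.
We avoid this by means of a spanning tree that can be computed locally. Let
\[
\Psi(z)=\Bigl(f(z),\ \sum_{i<k}c_iz,\ z_1,\dots,z_n\Bigr),
\]
and let $x^*$ be the lexicographic minimizer of $\Psi$ on $F(b)$. If $z$ dominates
$x$, then $\Psi(z)\prec\Psi(x)$, so $x^*\in E(b)$. For
$x\in E(b)\setminus\{x^*\}$, let $\pi(x)$ be the lexicographic minimizer of
$\Theta_{\hat x}$ on the nonempty set $T(x)=\{z\in F(b):\Psi(z)\prec\Psi(x)\}$.

\begin{lemma}\label{lem:parent}
For every $x\in E(b)\setminus\{x^*\}$, we have $\pi(x)\in E(b)$ and
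$\pi(x)-x\in\G$.
\end{lemma}

\begin{proof}
Let $y=\pi(x)$. A point dominating $y$ would lie in $T(x)$ and, by Lemma
\ref{lem:rho}(a), would have a smaller value of $\Theta_{\hat x}$. So $y\in E(b)$.
Suppose that $y-x\notin\G$, and take $p,q$ from Lemma \ref{lem:split}. Since
$\Psi(p)+\Psi(q)\le\Psi(x)+\Psi(y)\prec2\Psi(x)$, one of them, say $p$, lies in
$T(x)$. Then $\Theta_{\hat x}(y)\prec\Theta_{\hat x}(p)$. By Lemma
\ref{lem:rho}(c), also $\Theta_{\hat x}(x)\prec\Theta_{\hat x}(q)$. The sum of
these two inequalities contradicts Lemma \ref{lem:split}, applied to the
components of $\Theta_{\hat x}$.
\end{proof}

As $\Psi(\pi(x))\prec\Psi(x)$, the map $\pi$ is the parent function of a tree on
$E(b)$ with root $x^*$. Fix a list of the elements of $\G$, and order the children
$y$ of $x$ by the position of $y-x$ in this list. Algorithm \ref{alg:enum} runs
once around the tree, starting at any node.

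\begin{algorithm}[ht]
\caption{Enumeration of the Pareto-optimal solutions}\label{alg:enum}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The vectors $\hat g$ for $g\in\G$, and $\hat x^0$ for one $x^0\in E(b)$.}
Set the current event to $\mathrm{enter}(x^0)$ and the current color to black.

\Repeat{the current event is $\mathrm{enter}(x^0)$}{
\eIf{the current event is $\mathrm{enter}(x)$}{
Print $x$ if the color is black.

If $x$ has a child, switch the color and pass to $\mathrm{enter}(y)$ for its first
child $y$. Otherwise pass to $\mathrm{exit}(x)$.
}{
Let the current event be $\mathrm{exit}(x)$. Print $x$ if the color is white.

If $x=x^*$, pass to $\mathrm{enter}(x)$. Otherwise, if $x$ has a next sibling $y$,
pass to $\mathrm{enter}(y)$. Otherwise switch the color and pass to
$\mathrm{exit}(\pi(x))$.
}}
\Output{The elements of $E(b)$.}
\end{algorithm}

\begin{theo}\label{th:enum}
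Let $\G\ne\emptyset$. Algorithm \ref{alg:enum} prints every Pareto-optimal solution
exactly once. Before the first output, between consecutive outputs and after the
last one, it uses $O(|\G|^2)$ evaluations of $f$ and $O((n+k)|\G|^2)$ additions,
subtractions and comparisons. Apart from its input, it stores $O(n+k)$ numbers.
These bounds do not depend on $b$ or $f$.
\end{theo}

\begin{proof}
The events follow the depth-first traversal of the tree, closed into a cycle at the
root. So each node is entered once and exited once. The color of a node is the
parity of its tree distance from $x^0$. Black nodes are printed on entry and white
nodes on exit, so each node is printed once.

The entry of a white node is followed by its own exit or by the entry of a black
node. The exit of a black node is followed by the entry of a black node or by the
exit of a white node. Hence at least one of any two consecutive events prints.

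It remains to bound the cost of an event. Call one pass through the points $x+g$,
$g\in\G$, a scan. Keeping $\hat x$ in memory, a scan needs $O(|\G|)$ evaluations of
$f$ and $O((n+k)|\G|)$ other operations. By Lemma \ref{lem:test}, one scan decides
whether a feasible $x$ is Pareto-optimal. If it is, then by Lemma \ref{lem:parent}
one scan finds $\pi(x)$ or shows that $x=x^*$. Testing whether $x+g$ is a child of
$x$ therefore takes at most two scans, and finding a first child or a next sibling
takes $O(|\G|)$ scans. At any time we keep a bounded number of vectors and list
positions, and the color.
\end{proof}

\begin{corollary}\label{cor:delay}
Fix $k$, $\kappa$ and $\Gamma$. Consider the problems in $MIP_{A,C}$ for which the
elements of $\G(A)$ have $\ell_1$-norm at most $\kappa$ and the entries of
$c_1,\dots,c_{k-1}$ have absolute value at most $\Gamma$. Here $m$ and $n$ are
variable, and $b$ and $c_k$ are arbitrary and encoded in binary. Given one
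Pareto-optimal solution, all of them can be listed with polynomial delay and in
polynomial space.
\end{corollary}

\begin{proof}
By Theorem \ref{th:size}(a), the $\ell_1$-norms of the elements of $\G$ are bounded
by a constant $B$. There are at most $(2n+1)^B$ integer vectors of norm at most
$B$, and $\hat h\sqsubseteq\hat g$ implies $\|h\|_1\le\|g\|_1$. So $\G$ can be
extracted from these vectors in polynomial time. If it is empty, the given solution
is the only one. Otherwise apply Theorem \ref{th:enum}. Every point examined is
within one move of an integer point of the polytope $\{x\ge0:Ax=b\}$, so all
numbers have polynomial size.
\end{proof}

A first solution is obtained from one single-objective problem, the minimization of
$\sum_ic_ix$. The corollary applies to the two kinds of problems used as benchmarks
in \cite{bp}, under the stated bounds on $k$ and $\Gamma$, and by Remark
\ref{rem:bounds} it allows arbitrary upper bounds on the variables. For
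transportation problems with a fixed number $s$ of origins and any number of
destinations, the Graver basis consists of the signed cycles of a complete bipartite
graph. We may thus take $\kappa=4s$, slack variables included, and a first solution
is a minimum cost flow. For knapsack problems with a fixed number $m$ of constraints
and weights bounded by a fixed $\Delta$, Theorem \ref{th:size}(a) with $k=1$ allows
$\kappa=2(2m\Delta+1)^m$, and a first solution can be found in polynomial time by
\cite{ew}. In both classes the number of variables is unbounded, and the number of
Pareto-optimal objective vectors can be exponential in the size of the input.

\end{document}
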